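# A SHORT CONVERGENCE PROOF FOR ISOTONIC ITERATIVE SCALING AND ITS APPLICATION TO MAXIMUM LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The I-projection of a probability vector onto a set described by order restrictions can be computed by combining iterative scaling with isotonic regression. Gao and Shi (2003, *Ann. Inst. Statist. Math.*, **55**, 251–263) introduced this algorithm and stated its convergence for normalized constraints with positive right-hand sides. We prove their theorem by a short, self-contained argument based on one lemma about a single step. Beyond their stated hypotheses, we need only that the algorithm be defined and the minimum be finite. In particular, the solution may lie on the boundary, and the constraints need not be attainable as equalities. The same argument covers several sets of constraints and arbitrary partial orders.

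*Key words and phrases:* I-divergence, I-projection, isotonic regression, iterative scaling, log-linear models.

## 1. Introduction

For vectors $q\ge 0$ and $p>0$ of the same length, define the I-divergence by

$$I(q\mid p)=\sum_i\{q_i\log(q_i/p_i)-q_i+p_i\},$$

with $0\log 0=0$. For probability vectors the linear terms cancel, leaving the Kullback–Leibler number. We use the following familiar bound.

LEMMA 1.1. $I(q\mid p)\ge\sum_i(\sqrt{q_i}-\sqrt{p_i})^2$.

PROOF. If $q_i>0$, then $\log x\le x-1$ gives $q_i\log(q_i/p_i)=-2q_i\log\sqrt{p_i/q_i}\ge 2q_i-2\sqrt{p_iq_i}$. If $q_i=0$, the $i$-th terms agree. ∎

An I-projection of $\pi\in R^k$ onto a set $D$ is a solution of

$$\min_{q\in D} I(q\mid\pi). \tag{1.1}$$

Darroch and Ratcliff (1972) solved (1.1) under linear equalities by generalized iterative scaling, and Csiszár (1989) interpreted their method geometrically. Other procedures that allow inequalities were studied by Bregman (1967), Dykstra (1985), Tseng and Bertsekas (1991), Bhattacharya (2006) and Dudík *et al.* (2007).

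Given constants $a_{ij}$ and $h_j$ $(i=1,\dots,k;\ j=1,\dots,t)$, put $w_j(q)=\sum_i a_{ij}q_i$. Gao and Shi (2003) extended iterative scaling to the constraints

$$\sum_{j=1}^l w_j(q)\le\sum_{j=1}^l h_j\quad(l<s),\qquad \sum_{j=1}^s w_j(q)=\sum_{j=1}^s h_j,\qquad w_u(q)=h_u\quad(u>s). \tag{1.2}$$

Gao *et al.* (2010) later presented a unified scaling algorithm for constrained problems.

The cone $C=\{z\in R^t;\ z_1\le\cdots\le z_s\}$ is generated by $-(e_1+\cdots+e_l)$ for $l<s$, by $\pm(e_1+\cdots+e_s)$, and by $\pm e_u$ for $u>s$, where the $e_j$ are the unit vectors. Hence (1.2) is equivalent to

$$\langle w(q)-h,\,z\rangle\ge0\qquad\text{for all } z\in C. \tag{1.3}$$

We work with this form throughout. Section 2 states the algorithm and the convergence theorems, and Section 3 applies them to maximum likelihood estimation. Section 4 compares the proof with earlier work. The convergence proofs are in the Appendix and use no previous result except Lemma 1.1.

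## 2. The Gao–Shi algorithm

Let $C$ be any isotonic cone, that is, $C=\{z\in R^t;\ z_j\le z_l \text{ whenever } j\preceq l\}$ for some partial order $\preceq$. Such a cone contains the constant vectors and is preserved when an increasing function is applied to every coordinate. Let $D$ be the set of $q\ge0$ satisfying (1.3). We assume that, for all $i$ and $j$,

$$a_{ij}\ge0,\qquad \sum_{j=1}^t a_{ij}\le1,\qquad \sum_{i=1}^k a_{ij}>0,\qquad h_j>0. \tag{2.1}$$

For positive weights $w$, let $P_w(x\mid C)$ be the point $\mu\in C$ minimizing $\sum_j w_j(\mu_j-x_j)^2$. Products, quotients and logarithms of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)^T$.

*Algorithm for* (1.1) *under* (1.3)

Start from $p^{(0)}=\pi$ and $\lambda^{(0)}=\mathbf 1$.

step$(n)$: With $(p,\lambda)=(p^{(n-1)},\lambda^{(n-1)})$, compute

$$\lambda'=P_{w(p)}\bigl(h\lambda/w(p)\mid C\bigr),\qquad p_i'=p_i\prod_{j=1}^t(\lambda_j'/\lambda_j)^{a_{ij}}, \tag{2.2}$$

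and set $(p^{(n)},\lambda^{(n)})=(p',\lambda')$.

THEOREM 2.1. *If $\pi>0$, (2.1) holds and $D$ is nonempty, then* (1.1) *has a unique solution, and $p^{(n)}$ converges to it.*

See the Appendix for the proof.

*Remark 1.* This contains Theorem 2.1 of Gao and Shi (2003), for the following reasons.

(i) Under (1.2), the cone leaves each coordinate $u>s$ free. So $\lambda'_u/\lambda_u=h_u/w_u(p)$, and (2.2) is exactly their step.

(ii) Their normalization is $\sum_j a_{ij}=1=\sum_j h_j$. Taking $z=\pm\mathbf 1$ in (1.3) then shows that $D$ consists of probability vectors.

(iii) If $\pi_i=0$, then all iterates and all vectors of finite divergence from $\pi$ vanish at $i$, so this coordinate can be deleted. After the deletion, $D\ne\emptyset$ says that the minimum in (1.1) is finite, and $\sum_i a_{ij}>0$ says that the first step does not divide by zero.

Now take $m$ systems $(a^{(r)},h^{(r)},C_r)$, with corresponding maps $w^{(r)}$. Let $D$ be the set of $q\ge0$ satisfying (1.3) for every system.

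*Algorithm for* (1.1) *under $m$ sets of constraints*

Start from $p^{(0,m)}=\pi$ and $\lambda^{(0,r)}=\mathbf 1$, and write $p^{(n,0)}=p^{(n-1,m)}$.

step$(n,r)$, for $r=1,\dots,m$: Apply (2.2) for the $r$-th system to $(p^{(n,r-1)},\lambda^{(n-1,r)})$, and call the result $(p^{(n,r)},\lambda^{(n,r)})$.

THEOREM 2.2. *If $\pi>0$, every system satisfies* (2.1) *and $D$ is nonempty, then* (1.1) *has a unique solution, and $p^{(n,r)}$ converges to it for each $r$.*

*Remark 2.* This contains Theorem 2.2 of Gao and Shi (2003). Their printed formula for $U^{(n,r-1)}$ omits the division by the weight. We have restored it, so that $m=1$ gives their first algorithm.

## 3. Application to maximum likelihood estimation

Let $\hat p$ be the vector of relative frequencies in a multinomial sample, and put $h^{(r)}=w^{(r)}(\hat p)$. Let $M$ be the set of probability vectors of the form

$$p_i=\pi_i\exp\Bigl(\sum_r\sum_j a^{(r)}_{ij}z^{(r)}_j\Bigr),\qquad z^{(r)}\in C_r. \tag{3.1}$$

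COROLLARY 3.1. *Suppose that $\pi>0$, every system satisfies* (2.1), *and $\sum_j a^{(1)}_{ij}=1$ for all $i$. Then the iterates converge to a vector $p^*$ that maximizes the likelihood over the closure of $M$.*

PROOF. Theorem 2.2 applies because $\hat p\in D$. The first system forces $\sum_i p_i^*=1$. Dividing $p^{(n,m)}$ by its sum only shifts $z^{(1)}$ by a constant, so $p^*$ is in the closure of $M$. For $p\in M$ we have $\langle w^{(r)}(\hat p),z^{(r)}\rangle\le\langle w^{(r)}(p^*),z^{(r)}\rangle$, and therefore

$$I(\hat p\mid\pi)-I(\hat p\mid p)\le I(p^*\mid\pi)-I(p^*\mid p)\le I(p^*\mid\pi).$$

At $p=p^{(n,m)}$ the left side is the number $F_n$ in (A.5), which is shown there to tend to $I(p^*\mid\pi)$. The function $I(\hat p\mid\cdot)$ extends continuously to nonnegative vectors, with values in $[0,\infty]$. Hence $p^*$ minimizes it over the closure of $M$, which is the same as maximizing the likelihood. ∎

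For a $2\times2\times d$ table, take $\pi=\mathbf 1$ and three systems:

- the margins $p_{i+l}$, with no order;
- the margins $p_{+jl}$, with no order;
- the cells $p_{22l}$, with the cone $z_1\le\cdots\le z_d$.

Then $z^{(3)}_l$ is the $l$-th log odds ratio, so $M$ consists of the positive tables with nondecreasing odds ratios. The iteration is the three-step procedure in Section 3 of Gao and Shi (2003). Corollary 3.1 applies whenever all $\hat p_{i+l}$, $\hat p_{+jl}$ and $\hat p_{22l}$ are positive.

## 4. Discussions

The proof of Gao and Shi (2003) uses an optimality criterion for vectors in product form (their Lemma 1.2), six appendix lemmas and Pinsker's inequality. It also relies on two facts that do not follow from the hypotheses. Their Lemmas A.4 and A.5 use a vector $q$ meeting all the constraints with equality, and their final step writes a limit point in product form with limiting multipliers. Both can fail. Take $k=2$, $s=t=3$ and

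$$(a_{ij})=\begin{pmatrix}1/2&1/4&1/4\\ 1/4&1/4&1/2\end{pmatrix},\qquad h=(1/4,\,1/2,\,1/4)^T.$$

Every probability vector has $w_2(q)=1/4\ne h_2$. Moreover $D=\{(0,1)^T\}$, and this point has no product form because all $a_{ij}$ are positive.

The main simplification is to fix the *level sets* of the multipliers along a subsequence instead of taking a limit of the multipliers. One identity, (A.3), then gives optimality, uniqueness and convergence of the whole sequence together. No optimality criterion, duality theorem or separate boundary argument is needed.

The ingredients have precedents.

- The use of the arithmetic–geometric mean inequality with a monotone divergence comes from Darroch and Ratcliff (1972). Progress bounds for the unnormalized divergence appear in Collins *et al.* (2002).
- The behavior of isotonic regression on its level sets is classical (Robertson *et al.* (1988)). Gao and Shi also use it, and our test vector in Lemma A.1 is adapted from the vector $-1/\lambda$ in their Lemma A.2.
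- The quantity $F_n$ below is the usual dual objective. Checking complementary slackness between a primal limit point and the current multipliers is a device from the analysis of the method of Bregman (1967); see, for example, Sonthalia and Gilbert (2020).
- Fixing an active set along a subsequence is standard; a recent instance is in Chen *et al.* (2026).

What this paper contributes is the reduction of the whole theorem to (A.1) and (A.3). We know of no shorter proof. We have seen only the abstract of Gao *et al.* (2010), so the comparison above does not cover the proof given there for the unified algorithm.

## Appendix

A level set of a vector $\mu$ is a nonempty set of the form $\{j;\ \mu_j=c\}$.

LEMMA A.1. *Assume* (2.1). *Let $p>0$, let $\lambda\in C$ be positive, and define $(p',\lambda')$ by* (2.2). *Then $\lambda'$ and $p'$ are positive, and $g=h\lambda/\lambda'$ satisfies*

$$\sum_{j\in B}\bigl(w_j(p)-g_j\bigr)z_j\ge0\qquad\text{for all } z\in C \text{ and all level sets } B \text{ of }\lambda', \tag{A.1}$$

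$$\langle h,\log(\lambda'/\lambda)\rangle-\sum_i(p_i'-p_i)\ge I(h\mid g). \tag{A.2}$$

PROOF. Write $w=w(p)>0$, and let $c$ be the value of $\lambda'$ on $B$. Add $\varepsilon z_j$ to $\lambda'_j$ for each $j\in B$. For small $\varepsilon>0$ the result is still in $C$: strict inequalities between coordinates persist, and two equal coordinates are either both in $B$ or both outside it. Since $\lambda'$ minimizes the weighted sum of squares, the derivative at $\varepsilon=0$ is nonnegative:

$$\sum_{j\in B}(cw_j-h_j\lambda_j)z_j\ge0.$$

Taking $z=\mathbf 1$ shows that $c>0$, which proves the positivity. Dividing by $c$ gives (A.1).

Put $\rho=\lambda'/\lambda=h/g$. The vector $z=\mathbf 1-c/\lambda$ lies in $C$ and equals $\mathbf 1-\rho$ on $B$. Using it in (A.1) and summing over the level sets gives $\langle w-g,\mathbf 1-\rho\rangle\ge0$. The arithmetic–geometric mean inequality, with the remaining weight $1-\sum_j a_{ij}$ placed on the number $1$, gives $\prod_j\rho_j^{a_{ij}}\le1+\sum_j a_{ij}(\rho_j-1)$. Hence

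$$\sum_i(p_i'-p_i)\le\langle w,\rho-\mathbf 1\rangle\le\langle g,\rho-\mathbf 1\rangle=\sum_j(h_j-g_j),$$

which is (A.2). ∎

PROOF OF THEOREM 2.1. By Lemma A.1, all iterates are defined and positive. Put

$$g^{(n)}=h\lambda^{(n-1)}/\lambda^{(n)},\qquad F_n=\langle h,\log\lambda^{(n)}\rangle-\sum_i(p^{(n)}_i-\pi_i).$$

Then $F_0=0$, and (A.2) says that $F_n-F_{n-1}\ge I(h\mid g^{(n)})\ge0$. Since $\log(p_i^{(n)}/\pi_i)=\sum_j a_{ij}\log\lambda_j^{(n)}$ and $\log\lambda^{(n)}\in C$, every $q\in D$ satisfies

$$I(q\mid\pi)-I(q\mid p^{(n)})-F_n=\langle w(q)-h,\log\lambda^{(n)}\rangle\ge0. \tag{A.3}$$

Fixing one $q\in D$, we see that $F_n$ and $I(q\mid p^{(n)})$ are bounded. So $F_n$ converges and, by Lemma 1.1, $p^{(n)}$ is bounded and $g^{(n)}\to h$. As $h>0$, it follows that $\lambda^{(n)}/\lambda^{(n-1)}\to\mathbf 1$, and hence $p^{(n)}-p^{(n-1)}\to0$.

The set $\{1,\dots,t\}$ has finitely many partitions. We can therefore choose a subsequence along which $p^{(n)}$ tends to some $p^*$ and the level sets of $\lambda^{(n)}$ do not change. For each of these sets $B$, the limit of (A.1) is

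$$\sum_{j\in B}\bigl(w_j(p^*)-h_j\bigr)z_j\ge0\qquad\text{for all } z\in C. \tag{A.4}$$

Summing over $B$ shows that $p^*\in D$. Taking $z=\pm\mathbf 1$ shows that $w(p^*)-h$ sums to zero on each $B$. Along the subsequence, $\log\lambda^{(n)}$ is constant on each $B$, so the inner product in (A.3) is exactly zero for $q=p^*$. Also $I(p^*\mid p^{(n)})\to0$ along the subsequence, a term with $p_i^*=0$ being just $p_i^{(n)}$. Thus the limit of $F_n$ is $I(p^*\mid\pi)$.

Now (A.3), taken along the full sequence, gives

$$0\le\limsup_{n\to\infty}I(q\mid p^{(n)})\le I(q\mid\pi)-I(p^*\mid\pi)\qquad\text{for all } q\in D.$$

So $p^*$ solves (1.1). For any solution $q$ the right side is zero, and then $p^{(n)}\to q$ by Lemma 1.1. This proves both convergence and uniqueness. ∎

PROOF OF THEOREM 2.2. Lemma A.1 assumes no relation between $p$ and $\lambda$, so it applies to every step$(n,r)$. Put $p^{(n)}=p^{(n,m)}$ and

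$$g^{(n,r)}=h^{(r)}\lambda^{(n-1,r)}/\lambda^{(n,r)},\qquad F_n=\sum_r\langle h^{(r)},\log\lambda^{(n,r)}\rangle-\sum_i(p_i^{(n)}-\pi_i).$$

Then $F_0=0$, and adding (A.2) over one cycle gives $F_n-F_{n-1}\ge\sum_r I(h^{(r)}\mid g^{(n,r)})$. For $q\in D$, the identity (A.3) becomes

$$I(q\mid\pi)-I(q\mid p^{(n)})-F_n=\sum_r\langle w^{(r)}(q)-h^{(r)},\log\lambda^{(n,r)}\rangle\ge0. \tag{A.5}$$

As before, $F_n$ converges, $p^{(n)}$ is bounded and $g^{(n,r)}\to h^{(r)}$. Hence $p^{(n,r)}/p^{(n,r-1)}\to\mathbf 1$ for each $r$, and so $p^{(n,r)}-p^{(n)}\to0$ for $0\le r\le m$.

Choose a subsequence along which $p^{(n)}\to p^*$ and, for every $r$, the level sets of $\lambda^{(n,r)}$ do not change. The limit of (A.1) gives (A.4) for every system. So $p^*\in D$, and for $q=p^*$ every inner product in (A.5) vanishes along the subsequence. Therefore $F_n\to I(p^*\mid\pi)$, and the last paragraph of the preceding proof applies with (A.5) in place of (A.3). ∎
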